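# Componentwise point estimates for Newton's method and path following

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton convergence theorem of Renegar and Shub, like those of Smale and Kantorovich, pays twice for the size of the inverse derivative. We show that once is enough if the nonlinear part of the map is a finite sum of pieces and the derivative at one point remains invertible under the corresponding blockwise perturbations. The constants depend neither on the dimension nor on the number of pieces. Given a good starting point, the LP barrier method and the primal–dual method can therefore use step rules based on a maximum norm. In particular, for $P_*(\kappa)$ complementarity problems of order $m$, the unmodified primal–dual method reduces the gap by a factor $\varepsilon\le\frac12$ in $O(\sqrt{(1+\kappa)m}\,\log(1/\varepsilon))$ Newton steps.

*Key words:* Newton's method, point estimates, interior-point methods, linear complementarity.

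## 1. Introduction

This paper comes from asking why the usual convergence tests for Newton's method charge twice for an ill-conditioned derivative. We show that for a large class of maps one charge suffices. This strengthens the theorem on which Renegar and Shub [9] based their analysis of LP and convex QP algorithms.

Let $\mathscr X$ and $\mathscr Y$ be real Banach spaces, and write $B(\xi,r)$ for an open ball in $\mathscr X$. Let $f:\mathscr U\to\mathscr Y$ be analytic on an open set $\mathscr U\subseteq\mathscr X$, and suppose that $T:=Df(\xi)$ is invertible. The invariants of Smale [12] are

$$
\beta:=\|T^{-1}f(\xi)\|,\qquad \gamma:=\sup_{k\ge2}\Big\|\frac1{k!}T^{-1}D^kf(\xi)\Big\|^{1/(k-1)} .
$$

**Theorem 1** (Renegar and Shub [9, Theorem 2]). *Let $\delta>0$ satisfy $\beta\le\frac12\delta\le 1/(40\gamma)$ and $B(\xi,4\delta)\subseteq\mathscr U$. Then $f$ has exactly one zero $\xi'$ in $B(\xi,4\delta)$, and $\|\xi'-\xi\|\le\frac32\beta$. Whenever $\|x^{(0)}-\xi\|\le\delta$, the Newton iterates $x^{(j+1)}:=x^{(j)}-Df(x^{(j)})^{-1}f(x^{(j)})$ are defined and satisfy*

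$$
\|x^{(j)}-\xi'\|\le\tfrac72(\tfrac12)^{2^j}\delta .\qquad\square
$$

Both $\beta$ and $\gamma$ contain $T^{-1}$. If $\|T^{-1}\|=\mu$ and the higher derivatives are of order one, the theorem may require $\|f(\xi)\|$ to be of order $\mu^{-2}$. For arbitrary maps this is unavoidable, as $x^2+x/\mu+\varepsilon$ shows. In that example, however, a perturbation of size $1/\mu$ makes the derivative singular. Often the nonlinearity can perturb the derivative only in special ways, and such perturbations are harmless even when they are large.

To express this, write

$$
f=\ell+\sum_{i=1}^m P_i\,g_i. \tag{1.1}
$$

Here $\ell$ is continuous and affine, $g_i:\mathscr U\to\mathscr Z_i$ is analytic, $\mathscr Z_i$ is a Banach space, and $P_i:\mathscr Z_i\to\mathscr Y$ is bounded and linear. To each piece attach a seminorm $|\ |_i$ on $\mathscr X$ with $|h|_i\le\|h\|$. Let $\hat\gamma>0$ satisfy

$$
\|D^kg_i(\xi)(h_1,\dots,h_k)\|\le k!\,\hat\gamma^{\,k-1}|h_1|_i\cdots|h_k|_i\qquad(k\ge2,\ 1\le i\le m). \tag{1.2}
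$$

No inverse appears in (1.2).

Call $E=\sum_iP_iE_i$ *admissible* if each $E_i:\mathscr X\to\mathscr Z_i$ is linear and $\|E_ih\|\le\frac12|h|_i$ for all $h$. Call $T$ *regular* if the operators $T+E$, with $E$ admissible, are invertible and have uniformly bounded inverses. In that case define

$$
[y]:=\sup_{E\text{ admissible}}\|(T+E)^{-1}y\|,\qquad \hat\beta:=[f(\xi)] .
$$

Thus $\hat\beta$ is the length of the longest Newton step obtainable from a perturbed derivative.

**Theorem 2.** *Assume (1.1) and (1.2), and assume that $T=Df(\xi)$ is regular.*

(a) *There is an equivalent norm $\|\ \|_*$ on $\mathscr X$, determined by $T$, the $P_i$ and the given norms and seminorms, such that*

$$
\|h\|\le\|h\|_*\le[Th]\quad\text{for all }h,
$$

*and in which Smale's invariants satisfy $\beta_*\le\hat\beta$ and $\gamma_*\le16\hat\gamma$.*

(b) *Let $\delta>0$ satisfy $\hat\beta\le\frac12\delta\le1/(640\hat\gamma)$ and $B(\xi,4\delta)\subseteq\mathscr U$. Then $f$ has exactly one zero $\xi'$ in $B(\xi,4\delta)$, and $\|\xi'-\xi\|_*\le\frac32\hat\beta$. Whenever $\|x^{(0)}-\xi\|_*\le\delta$, and in particular whenever $[T(x^{(0)}-\xi)]\le\delta$, the Newton iterates are defined and satisfy*

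$$
\|x^{(j)}-\xi'\|\le\|x^{(j)}-\xi'\|_*\le\tfrac72(\tfrac12)^{2^j}\delta .
$$

Every $f$ has a decomposition with one piece: take $P_1=T$, $g_1=T^{-1}f$ and $|h|_1=\|h\|$. Then $T$ is regular, $[y]=2\|T^{-1}y\|$, and (1.2) is the definition of $\gamma$. So Theorem 2 contains Theorem 1, apart from the numerical constants, which are worse and which we have not tried to optimize.

With more than one piece the gain is unbounded. For $\mu\ge1$ and $\varepsilon>0$, consider

$$
f(x)=(x_1+x_1^2+\varepsilon,\ \ x_2+x_2^2-\mu x_1)
$$

at $\xi=0$, with the maximum norm. Here $\beta=\mu\varepsilon$ and $\gamma=\mu+1$, so Theorem 1 requires $\mu^2\varepsilon\le\frac1{40}$. Taking $g_i=x_i^2$ and $|h|_i=|h_i|$ gives $\hat\gamma=1$ and $\hat\beta=4\mu\varepsilon$, so Theorem 2 requires only $\mu\varepsilon\le\frac1{2560}$. This order is exact: a zero must have $x_1\le-\varepsilon$, and hence there is none if $\mu\varepsilon>\frac14$. In so small an example one can guess a better norm. The content of Theorem 2 is that regularity always supplies one, with no loss in $m$ or in the dimension.

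We prove Theorem 2 in Appendix A. The norm is built from Gaussian families of linear functionals. Using Gaussian averages to pass from scalar inequalities to vector ones goes back to Marcinkiewicz and Zygmund [6]. We also use an inequality of Khatri [3] and Šidák [11].

Earlier refinements of the Smale and Kantorovich theorems, such as those of Deuflhard and Heindl [1], Wang and Han [13], and Ferreira and Svaiter [2], work within a given norm. They retain the inverse derivative in both factors. Regularity is a familiar notion in interval analysis, where it is used to prove the existence of zeros and to enclose them (see Neumaier [7]). Rump [10] related regularity of matrices to diagonal scalings, with a loss proportional to the dimension.

In Section 2 we apply Theorem 2 to the LP barrier method. The factor $\sqrt m$ in the step rule of [9] is replaced by a local quantity $\chi$, defined through a maximum norm, which never exceeds $2\sqrt m$.

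In Section 3 we do the same for the primal–dual method, in a setting that includes LP, convex QP and $P_*(\kappa)$ complementarity problems. Kojima et al. [4] introduced the last class and proved an $O((1+\kappa)\sqrt m\,L)$ iteration bound, where $L$ is the input length. Potra [8] analyzed path following for complementarity problems through the Kantorovich theorem. The work closest to ours is that of Ma, Végh and Vladu [5]. Using weights derived from Rump's theory, they reduce the gap by a constant factor in

$$
O\big(\min\{(1+\kappa)\sqrt m,\ m^{9/8}\sqrt{1+\kappa}\}\big)
$$

iterations. Theorem 2 gives $O(\sqrt{(1+\kappa)m})$, with one full Newton step for each change of the path parameter.

For LP and convex QP our worst-case bounds have the same order as those of [9], and the gain depends on the instance. As in [9], we assume a good starting point and count Newton steps rather than bit operations. We do not claim that regularity is easy to test or that $\chi$ is easy to compute in general. Any upper bound on $\chi$ may be used, and the algorithms never evaluate $\|\ \|_*$.

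Since the norm changes along the path, both applications need the following comparison, proved in Appendix B. Primes indicate a second set of data on the same spaces.

**Lemma 3.** *Let $\mathscr X$ and $\mathscr Y$ be finite-dimensional, let $\mathscr Z_i=\mathbb R$ for all $i$, and let $T$ and $T'$ be regular. Put $\rho:=1.005$. Assume that for all $h$ and $i$,*

$$
\|h\|'\le\rho\|h\|,\qquad |h|_i'\le\rho|h|_i,\qquad P_i'=\pi_iP_i\ \text{ with }|\pi_i|\le\rho .
$$

*Assume also that $T'=T+\sum_iP_iF_i$, where $|F_ih|\le3|d|_i|h|_i$ for some $d$ with $\|d\|_*\le\frac3{2000}$. Then $\|h\|'_*\le\frac87\|h\|_*$ for all $h$.*

Throughout, $e$ is the all-ones vector and $r_+:=\max\{r,0\}$.

## 2. The barrier method for LP

Consider minimizing $c^Tx$ subject to $Ax\ge b$, where $A$ has rows $\alpha_1,\dots,\alpha_m$ and $\{x;\ Ax>b\}$ is non-empty and bounded. Let $\Delta(x)$ be the diagonal matrix with entries $\alpha_ix-b_i$. The central point $\xi$ with parameter $t>0$ is the interior solution of $c/t=A^T\Delta(\xi)^{-1}e$. To move to a parameter $t'$, the method takes one Newton step for

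$$
f(x):=c/t'-A^T\Delta(x)^{-1}e .
$$

Let $B:=\Delta(\xi)^{-1}A$, with rows $B_i$. Define

$$
|h|_i:=|B_ih|,\qquad \|h\|:=\|Bh\|_\infty,\qquad P_iz:=zB_i^T,\qquad g_i(x):=\frac{-1}{1+B_i(x-\xi)} .
$$

Then (1.1) and (1.2) hold with $\hat\gamma=1$, and $T=B^TB$ does not depend on $t'$.

The operators $T+E$ are the matrices $B^TDB$, where $D$ is diagonal with entries in $[\frac12,\frac32]$. They are positive definite, so $T$ is regular. Define

$$
\chi(t):=[B^Te]=\max_D\|B(B^TDB)^{-1}B^Te\|_\infty .
$$

The matrix $B(B^TDB)^{-1}B^T$ lies between zero and twice an orthogonal projection. Hence $\chi(t)\le2\sqrt m$ and $[Th]\le2\|Bh\|_2$.

Call $\bar\xi$ *good for $t$* if $\|\bar\xi-\xi\|_*\le\frac1{500}$. It suffices that $\|B(\bar\xi-\xi)\|_2\le\frac1{1000}$.

**Proposition 4.** *If $\bar\xi$ is good for $t$, and $0<t'\le t$ satisfies $(t/t'-1)\chi(t)\le\frac1{1000}$, then one Newton step from $\bar\xi$ gives a point that is good for $t'$.*

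**Proof.** Since $f(\xi)=(t/t'-1)B^Te$, we have $\hat\beta\le\frac1{1000}$. Apply Theorem 2 with $\delta=\frac1{500}$, noting that $B(\xi,4\delta)$ consists of interior points. The zero $\xi'$ is the central point for $t'$. The difference $d:=\xi'-\xi$ and the new iterate $\bar\xi'$ satisfy

$$
\|d\|_*\le\tfrac3{2000},\qquad \|\bar\xi'-\xi'\|_*\le\tfrac78\cdot\tfrac1{500}.
$$

The data at $\xi'$ are obtained by replacing $B_i$ with $B_i/(1+B_id)$, where $|B_id|\le\frac3{2000}$. Thus $T'=T+\sum_iP_iF_i$ with

$$
F_ih=\big((1+B_id)^{-2}-1\big)B_ih,\qquad |F_ih|\le3|d|_i|h|_i .
$$

All the hypotheses of Lemma 3 hold, so $\|\bar\xi'-\xi'\|'_*\le\frac1{500}$. $\square$

A good point is strictly feasible. If $x^*$ is optimal, then $c=tB^Te$ gives

$$
c^T(\bar\xi-x^*)=t\,e^TB(\bar\xi-\xi)+t\sum_i\Big(1-\frac{\alpha_ix^*-b_i}{\alpha_i\xi-b_i}\Big)\le2mt .
$$

Consequently, if $\chi\le\bar\chi$ along the path and $\bar\chi\ge1$, this error bound can be halved in $O(\bar\chi)$ Newton steps. Taking $\bar\chi=2\sqrt m$ recovers the order proved in [9].

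## 3. The primal–dual method for QP and complementarity

Let $\mathscr F\subset\mathbb R^m\times\mathbb R^m$ be an affine space of dimension $m$, and let $\mathscr X$ be its space of directions. We seek $(x,s)\in\mathscr F$ with $x,s\ge0$ and $x^Ts=0$. The problem is $P_*(\kappa)$, where $\kappa\ge0$, if every $h=(h^x,h^s)\in\mathscr X$ satisfies

$$
\sum_ih_i^xh_i^s+4\kappa\sum_i(h_i^xh_i^s)_+\ge0. \tag{3.1}
$$

The standard complementarity problem has $\mathscr F=\{(x,Mx+q)\}$. Minimizing $\frac12y^TQy+c^Ty$ subject to $Ay\ge b$, with $Q$ symmetric positive semi-definite and $A$ of full column rank, corresponds to

$$
\mathscr F=\{(w,Ay-b);\ Qy+c=A^Tw\}.
$$

In that case (3.1) holds with $\kappa=0$.

A point $\xi=(x,s)\in\mathscr F$ is *central for $t$* if $x,s>0$ and $x_is_i=t$ for all $i$. To move to a parameter $t'$, the method takes one Newton step within $\mathscr F$ for the map with components

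$$
f_i(\tilde x,\tilde s):=\tilde x_i\tilde s_i-t'.
$$

For LP and QP this is the algorithm of [9, Sections 5 and 6]. We identify $\mathscr F$ with $\mathscr X$ by a translation.

Fix a point $\xi$ that is central for $t$. For $h\in\mathscr X$ put $u_i:=h_i^x/x_i$ and $v_i:=h_i^s/s_i$, and define

$$
|h|_i:=(u_i^2+v_i^2)^{1/2},\qquad\|h\|:=\max_i|h|_i .
$$

Let $g_i:=\tilde x_i\tilde s_i/t$, and let $P_iz$ be $tz$ times the $i$th unit vector. Then (1.1) and (1.2) hold with $\hat\gamma=\frac12$, and $Th=t(u+v)$.

We claim that $T$ is regular, and that

$$
[ty]\le2\sqrt{1+4\kappa}\,\|y\|_2\qquad\text{for all }y\in\mathbb R^m. \tag{3.2}
$$

Suppose that $(T+E)h=ty$ with $E$ admissible. Then $|u_i+v_i|\le|y_i|+\frac12|h|_i$ for every $i$. If $u_iv_i>0$, then $|h|_i\le|u_i+v_i|$. It follows that $|u_i+v_i|\le2|y_i|$, and so $u_iv_i\le y_i^2$. Since $h_i^xh_i^s=tu_iv_i$, condition (3.1) yields

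$$
\sum_i|h|_i^2=\sum_i(u_i+v_i)^2-2\sum_iu_iv_i\le\tfrac12\sum_i|h|_i^2+2\|y\|_2^2+8\kappa\|y\|_2^2 .
$$

Hence $\|h\|^2\le4(1+4\kappa)\|y\|_2^2$. In particular $T+E$ is injective, and it is invertible because $\dim\mathscr X=m$. This proves the claim.

Define $\chi(t):=[te]$. Taking $E=0$ for the lower bound and using (3.2) for the upper bound, we obtain

$$
1/\sqrt2\le\chi(t)\le2\sqrt{(1+4\kappa)m}.
$$

Call $\bar\xi\in\mathscr F$ *good for $t$* if $\|\bar\xi-\xi\|_*\le\frac1{500}$. By (3.2), it suffices that $\|T(\bar\xi-\xi)\|_2\le t/(1000\sqrt{1+4\kappa})$. A good point is positive, and its gap $\bar x^T\bar s$ lies between $\frac12mt$ and $2mt$.

**Proposition 5.** *Assume (3.1), and let $\bar\xi$ be good for $t$. If $t'=(1-\theta)t$ with $0\le\theta\le1/(1000\chi(t))$, then there is a central point for $t'$, and one Newton step from $\bar\xi$ gives a point that is good for $t'$.*

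*In particular, one may always take $\theta=1/(2000\sqrt{(1+4\kappa)m})$. With this choice, and for $0<\varepsilon<1$, the gap is at most $\varepsilon$ times its initial value after*

$$
\Big\lceil2000\sqrt{(1+4\kappa)m}\,\ln(4/\varepsilon)\Big\rceil
$$

*Newton steps.*

**Proof.** We have $0<t'\le t$ and $f(\xi)=\theta te$, so $\hat\beta\le\frac1{1000}$. Theorem 2 with $\delta=\frac1{500}$ gives a zero $\xi'=\xi+d$ and a new iterate $\bar\xi'$ satisfying

$$
\|d\|\le\|d\|_*\le\tfrac3{2000},\qquad\|\bar\xi'-\xi'\|_*\le\tfrac78\cdot\tfrac1{500}.
$$

Thus $\xi'$ is positive, and hence central for $t'$.

The data at $\xi'$ satisfy $|h|'_i\le|h|_i/(1-\|d\|)$ and $P_i'=(t'/t)P_i$. Moreover $T'=T+\sum_iP_iF_i$, where

$$
F_ih=(d_i^sh_i^x+d_i^xh_i^s)/t,\qquad|F_ih|\le|d|_i|h|_i .
$$

Lemma 3 shows that $\bar\xi'$ is good for $t'$. The iteration bound follows from $(1-\theta)^N\le\exp(-\theta N)$ and the bounds on the gap of a good point. $\square$

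## Appendix A

Theorem 2 is a consequence of the following statement about linear operators.

**Theorem 6.** *If $T$ is regular, there is a norm $\|\ \|_*$ on $\mathscr X$ such that*

$$
\|h\|\le\|h\|_*\le[Th]\qquad\text{for all }h, \tag{A.1}
$$

*and such that, whenever $z_i\in\mathscr Z_i$ and $\|z_i\|\le|h|_i|h'|_i$ for all $i$,*

$$
\Big\|T^{-1}\sum_iP_iz_i\Big\|_*\le16\,\|h\|_*\|h'\|_* . \tag{A.2}
$$

We use the Khatri–Šidák inequality [3, 11] in the following form. For the standard Gaussian measure on $\mathbb R^N$, a closed convex set $K=-K$ and a symmetric slab $S$,

$$
\Pr(K\cap S)\ge\Pr(K)\Pr(S).
$$

Equivalently, $\Pr(S\setminus K)\le\Pr(S)(1-\Pr(K))$.

**Proof of Theorem 6.** For $\phi\in\mathscr X^*$, let $|\phi|_i^\circ:=\sup\{|\phi(h)|;\ |h|_i\le1\}$.

A *test* is a tuple $(a,\phi_1,\dots,\phi_m)$ of random elements of $\mathscr X^*$, with $|\phi_i|_i^\circ<\infty$, depending linearly on a standard Gaussian vector of some finite dimension. With a test we associate the random functional

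$$
b:=\Big(a+\sum_i\phi_i\Big)T^{-1}\in\mathscr Y^*
$$

and the numbers

$$
\sigma_i:=\sup_{\|z\|\le1}\|bP_iz\|_{L^2},\qquad\tau_i:=\big\|\,|\phi_i|_i^\circ\,\big\|_{L^2},\qquad C:=\sqrt{\pi/2}\;\mathbb E\|a\|+\sum_i\frac{\tau_i^2}{\sigma_i}.
$$

Here $0/0:=0$, and $\tau^2/0:=\infty$ for $\tau>0$. We call $C$ the *cost* of the test. Multiplying a test by a positive number multiplies its cost by that number.

Define

$$
\|h\|_*:=\sup\{\|bTh\|_{L^2};\ \text{the test has cost at most }1\}.
$$

This is a supremum of seminorms. By homogeneity, every test of finite cost satisfies

$$
\|bTh\|_{L^2}\le C\|h\|_* . \tag{A.3}
$$

*The lower bound in (A.1).* Choose $a_0\in\mathscr X^*$ of norm one with $a_0(h)=\|h\|$. Take $\phi_i=0$ and $a=\zeta a_0$, where $\zeta$ is a standard Gaussian variable. The cost is $1$, and $\|bTh\|_{L^2}=\|h\|$.

*The upper bound in (A.1).* Fix $y\in\mathscr Y$ and a test of finite cost. If $\sigma_i=0$, then $\phi_i=0$, and we omit that index. For each remaining $i$, choose a non-random $z_i$ with $\|z_i\|\le1$ for which the Gaussian variable $\eta_i:=bP_iz_i$ has standard deviation $\sigma_i'>0$. Write $p_i:=|\phi_i|_i^\circ$.

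Fix an outcome of the Gaussian vector. If $p_i\eta_i\ne0$, set

$$
\lambda_i:=\min\Big\{1,\frac{|\eta_i|}{2p_i}\Big\},\qquad E_ih:=-\frac{\lambda_i\phi_i(h)}{\eta_i}\,z_i .
$$

Otherwise set $\lambda_i:=0$ and $E_i:=0$. Then $E=\sum_iP_iE_i$ is admissible, and

$$
b(T+E)=a+\sum_i(1-\lambda_i)\phi_i,\qquad(1-\lambda_i)p_i=(p_i-\tfrac12|\eta_i|)_+ .
$$

Evaluate the first identity at $h=(T+E)^{-1}y$. Since $|h|_i\le\|h\|\le[y]$, we find that

$$
|by|\le[y]\Big(\|a\|+\sum_i(p_i-\tfrac12|\eta_i|)_+\Big). \tag{A.4}
$$

This holds for every outcome, and we now take expectations. The event $p_i\le r$ is a symmetric convex set, and the event $|\eta_i|\le2r$ is a symmetric slab of probability at most $2r\sqrt{2/\pi}/\sigma_i'$. By the Khatri–Šidák inequality,

$$
\begin{aligned}
\mathbb E(p_i-\tfrac12|\eta_i|)_+&=\int_0^\infty\Pr(p_i>r,\ |\eta_i|\le2r)\,dr\\
&\le\frac{\sqrt{2/\pi}}{\sigma_i'}\int_0^\infty2r\Pr(p_i>r)\,dr=\sqrt{2/\pi}\;\frac{\tau_i^2}{\sigma_i'} .
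\end{aligned}
$$

Also $\mathbb E|by|=\sqrt{2/\pi}\,\|by\|_{L^2}$, because $by$ is a centered Gaussian variable. Substituting into (A.4) and letting $\sigma_i'$ approach $\sigma_i$ gives $\|by\|_{L^2}\le C[y]$. The choice $y=Th$ completes the proof of (A.1). In particular, $\|\ \|_*$ is a norm equivalent to $\|\ \|$.

*The quadratic estimate.* We next show that every test of finite cost satisfies

$$
\sum_i\sigma_i|h|_i^2\le16\,C\,\|h\|_*^2\qquad\text{for all }h. \tag{A.5}
$$

Let $S$ denote the left side. We may assume that $S>0$. Then $b\neq0$, so $C>0$, and by scaling we may assume that $C=1$.

By the Hahn–Banach theorem there are functionals $\psi_i$ with $\psi_i(h)=|h|_i^2$ and $|\psi_i|_i^\circ\le|h|_i$. Let $\zeta$ be a standard Gaussian variable independent of the test. Form a new test by keeping $a$ and replacing $\phi_i$ with

$$
\tilde\phi_i:=\phi_i+\zeta\,S^{-1/2}\sigma_i\psi_i .
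$$

The new functional $\tilde b$ is $b$ plus an independent centered term. Therefore

$$
\tilde\sigma_i\ge\sigma_i,\qquad\|\tilde bTh\|_{L^2}\ge S^{-1/2}\sum_i\sigma_i\psi_i(h)=S^{1/2}.
$$

Moreover $\tilde\tau_i\le\tau_i+S^{-1/2}\sigma_i|h|_i$, and $\tilde\phi_i=0$ when $\sigma_i=0$. The triangle inequality in $\mathbb R^{m+1}$ now gives

$$
\tilde C^{1/2}\le C^{1/2}+\Big(S^{-1}\sum_i\sigma_i|h|_i^2\Big)^{1/2}=2 .
$$

Applying (A.3) to the new test yields $S^{1/2}\le4\|h\|_*$, which is (A.5).

Finally, let $\|z_i\|\le|h|_i|h'|_i$ for all $i$. For every test of cost at most one, the Cauchy–Schwarz inequality and (A.5) give

$$
\Big\|b\sum_iP_iz_i\Big\|_{L^2}\le\sum_i\sigma_i|h|_i|h'|_i\le16\|h\|_*\|h'\|_* .
$$

Taking the supremum over such tests proves (A.2). $\square$

**Proof of Theorem 2.** Use the norm of Theorem 6. By (A.1),

$$
\beta_*=\|T^{-1}f(\xi)\|_*\le[f(\xi)]=\hat\beta .
$$

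Let $k\ge2$ and $\|h_1\|_*,\dots,\|h_k\|_*\le1$. Then $|h_j|_i\le1$ for all $i$ and $j$, so (1.2) gives

$$
\Big\|\frac1{k!}D^kg_i(\xi)(h_1,\dots,h_k)\Big\|\le\hat\gamma^{\,k-1}|h_1|_i|h_2|_i .
$$

By (1.1) and (A.2),

$$
\Big\|\frac1{k!}T^{-1}D^kf(\xi)(h_1,\dots,h_k)\Big\|_*\le16\hat\gamma^{\,k-1}\le(16\hat\gamma)^{k-1}.
$$

This proves (a).

The $\|\ \|_*$-ball of radius $4\delta$ about $\xi$ lies in $B(\xi,4\delta)$. Theorem 1, applied in the norm $\|\ \|_*$, therefore gives all of (b) except uniqueness in the larger ball $B(\xi,4\delta)$.

On that ball $\hat\gamma\|x-\xi\|\le\frac1{80}$. The Taylor series of $g_i$ at $\xi$ converges there by (1.2), and it represents $g_i$ by analytic continuation along segments. Hence

$$
\|(Dg_i(x)-Dg_i(\xi))h\|\le\sum_{k\ge2}k\,80^{1-k}|h|_i\le\tfrac12|h|_i .
$$

Integrating along the segment between two points $x,x'$ of the ball gives $f(x)-f(x')=(T+E)(x-x')$ with $E$ admissible. By regularity, $f$ is injective on the ball. $\square$

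Theorem 6 does not involve analyticity. Suppose that the $g_i$ are merely differentiable, with $\|(Dg_i(x)-Dg_i(x'))h\|\le\omega|x-x'|_i|h|_i$. Then (A.2) shows that $T^{-1}Df$ has Lipschitz constant at most $16\omega$ in the norm $\|\ \|_*$. The affine invariant Kantorovich theorem [1] is thus strengthened in the same way.

## Appendix B

**Proof of Lemma 3.** Take a test $(a,\phi_1',\dots,\phi_m')$ of cost at most one for the primed data, so that $bT'=a+\sum_i\phi_i'$. Then

$$
bT=a+\sum_i\phi_i,\qquad\text{where }\phi_i:=\phi_i'-bP_iF_i .
$$

This defines a test for the unprimed data with the same functional $b$. Let $C$ be its cost.

Because $\mathscr Z_i=\mathbb R$, each $bP_i$ is a scalar Gaussian variable with standard deviation $\sigma_i$. The hypotheses give

$$
\|a\|\le\rho\|a\|',\qquad\sigma_i'\le\rho\sigma_i,\qquad\tau_i\le\rho\tau_i'+3|d|_i\sigma_i .
$$

If $\sigma_i=0$, then $\sigma_i'=\tau_i'=\tau_i=0$, so $C$ is finite. The triangle inequality and (A.5) give

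$$
C^{1/2}\le\rho^{3/2}+3\Big(\sum_i\sigma_i|d|_i^2\Big)^{1/2}\le\rho^{3/2}+12\|d\|_*\,C^{1/2}.
$$

Since $12\|d\|_*\le0.018$, it follows that $C\le\rho^3/(0.982)^2$.

Now (A.3), (A.5) and the Cauchy–Schwarz inequality yield

$$
\|bT'h\|_{L^2}\le\|bTh\|_{L^2}+3\sum_i\sigma_i|d|_i|h|_i\le C\,(1+48\|d\|_*)\,\|h\|_* .
$$

The coefficient of $\|h\|_*$ is at most $(1.005)^3(1.072)/(0.982)^2<1.13<\frac87$. Taking the supremum over the primed tests proves the lemma. $\square$
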